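# A Curvature Threshold for Distributed Splitting in Networked Convex-Concave Games without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the distributed Douglas–Rachford iteration for two-team convex-concave games on networks when Lagrange multipliers need not exist. We assume that the set of equilibria is nonempty and bounded. If the constraints are inconsistent, this refers to the game obtained by relaxing them as little as possible. The running averages of the iterates always approach this set. The behavior of the iterates themselves depends on curvature. Suppose that the coupling between the teams is Lipschitz, and that the local payoffs are uniformly convex of order $p$ and uniformly concave of order $q$ in the variables through which the teams interact. If $1/p+1/q>1/2$, or if one of the orders is 2, the iterates approach the equilibrium set for every step size and relaxation parameter, and the residual converges at the rate $O(k^{-1/2})$. If $1/p+1/q<1/2$, there is a three-node game with compact constraint sets and a unique equilibrium on which the unrelaxed iteration does not converge. The remaining points of the line $1/p+1/q=1/2$ are left open.**

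***Index Terms*—Convex-concave games, distributed algorithms, Douglas–Rachford splitting, constraint qualifications.**

## I. INTRODUCTION

Operator splitting is a standard tool for saddle point problems and games. Examples include the Douglas–Rachford method [1], [2], the method of partial inverses [3], preconditioned variants [4], and distributed algorithms for generalized Nash equilibria [5]. Hu, Xiao, and Hou [6] applied it to zero-sum games between two teams whose variables are spread over a network. In their algorithm each node solves a small regularized game and then averages with its neighbors. The method accepts nonsmooth payoffs, arbitrary convex constraints, and any constant step size.

This paper asks whether the method works when the game is known to have an equilibrium but no constraint qualification is available. The classical theory needs Lagrange multipliers for the consensus constraints. Their existence is a property of the whole network, and it can fail as soon as constraint sets held by different nodes merely touch. Theorem 1 of [6] is stated without this hypothesis, but its proof invokes the classical theorem, which requires it. Without multipliers the internal state of the algorithm is unbounded, and the usual fixed point argument does not apply.

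The answer turns out to depend on a critical exponent. The two teams can drive each other around small loops, and the area of these loops sustains an oscillation of the internal state. Curvature of the payoffs damps the loops. If the orders of curvature $p$ and $q$ satisfy $1/p+1/q>1/2$, the damping prevails. If $1/p+1/q<1/2$, the oscillation can push the decisions away from a unique equilibrium infinitely often. For teams of equal curvature the threshold is quartic.

The closest existing work concerns minimization. Ryu, Liu, and Yin [7] showed that, under strong duality, the Douglas–Rachford objective values are optimal in the mean and along a subsequence. Malitsky [8] showed that averaged primal-dual iterates approach a bounded solution set without multipliers. Bauschke and Moursi [9] treated inconsistent constraints, assuming that the relaxed problem has multipliers. The last-iterate bounds of [10] require one summand to be smooth. The counterexample of [11] concerns strong convergence in infinite dimensions, with multipliers present. We know of no earlier result on the Douglas–Rachford iterates of a game without multipliers.

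We make three contributions, all for games with a nonempty bounded equilibrium set:

1) convergence of the averages, with no curvature or smoothness assumption (Theorem 1);
2) convergence of the iterates above the threshold, under Lipschitz coupling between the teams (Theorem 2 and Corollary 1);
3) a counterexample for the unrelaxed iteration at every point below the threshold (Theorem 3).

The first two allow inconsistent constraints. The third shows that Theorem 1 of [6] does not hold without an additional hypothesis. Theorem 1 below follows the pattern of [8] and [12], and the main new results are Theorems 2 and 3. The proof of Theorem 2 uses a Lagrangian related to the Douglas–Rachford envelope [13]. It also uses the dyadic refinement argument of Young integration [14], [15].

Section II states the problem and derives two basic estimates. Section III treats the averages. Sections IV and V treat the two sides of the threshold, and Section VI concludes.

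## II. SADDLE FUNCTIONS AND THE SPLITTING ITERATION

### A. Preliminaries

All spaces are Euclidean, and $w=(x,y)$ collects the variables of the two teams. CCP stands for convex, closed and proper.

**Definition 1.** *A real-valued function $F$ on a nonempty convex set $\Omega=\Omega^x\times\Omega^y$ is a* closed saddle function *if $F(\cdot,y)$ and $-F(x,\cdot)$, extended by $+\infty$ outside $\Omega^x$ and $\Omega^y$, are CCP for all $(x,y)\in\Omega$.*

The operator $T_F=\partial_xF\times\partial_y(-F)$, taken to be empty outside $\Omega$, is maximally monotone [16, Thm. 34.3 and Cor. 37.5.2]. Its resolvent $J_{\rho F}=(I+\rho T_F)^{-1}$ is therefore single-valued and defined everywhere. The two subgradient inequalities give
$$F(x',y)-F(x,y')\ge\langle u,w'-w\rangle,\qquad u\in T_F(w),\ w'\in\Omega. \tag{1}$$

Let $F_1,F_2$ be closed saddle functions with domains $\Omega_1,\Omega_2$. For $\rho>0$ and $\alpha\in(0,1)$, the Douglas–Rachford iteration is
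$$w_2^k=J_{\rho F_2}(z^k),\quad \hat w_1^k=J_{\rho F_1}(2w_2^k-z^k),\quad z^{k+1}=z^k-2\alpha(w_2^k-\hat w_1^k). \tag{2}$$
The map $z^k\mapsto z^{k+1}$ is nonexpansive. It has a fixed point exactly when $T_{F_1}+T_{F_2}$ has a zero. In that case $z^k$ converges to a fixed point and $w_2^k$ converges to a saddle point of $F_1+F_2$ [2].

### B. Problem Formulation

Let $v$ be the element of least norm in the closure of $\Omega_2-\Omega_1$. If the constraints are consistent, then $v=0$. Put $\Omega=(\Omega_1+v)\cap\Omega_2$.

**Assumption 1.** *The set $S$ of saddle points of $F_1(w-v)+F_2(w)$ on $\Omega$ is nonempty and bounded.*

**Example 1.** Let the y-team be absent. Let $F_1(x)=\langle c,x\rangle$ on the unit disc centered at the origin, and let $F_2=0$ on the unit disc centered at $(d,0)$, where $d\ge2$. Then $v=(d-2,0)$, and $\Omega$ is a single point, so Assumption 1 holds. Both normal cones at that point are horizontal. Hence the relaxed problem has multipliers only if $c$ is horizontal.

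**Problem 1.** *Under Assumption 1, determine when $\operatorname{dist}(w_2^k,S)\to0$.*

### C. Basic Estimates

In the proofs of Theorems 1 and 2 we absorb $\rho$ into the payoffs and write $\lambda=2\alpha$. We also let $F_1$ and $\Omega_1$ stand for their translates by $v$. Define
$$w_1^k=\hat w_1^k+v,\qquad W^k=(w_1^k,w_2^k),\qquad e^k=w_2^k-w_1^k,\qquad r^k=e^k+v .$$
Then $z^{k+1}=z^k-\lambda r^k$, and
$$u_2^k:=z^k-w_2^k\in T_{F_2}(w_2^k),\qquad u_1^k:=r^k-u_2^k\in T_{F_1}(w_1^k). \tag{3}$$
The minimality of $v$ gives
$$\langle v,w_2-w_1\rangle\ge0\qquad\text{for all }w_1\in\Omega_1,\ w_2\in\Omega_2. \tag{4}$$
Further define
$$\tilde z^k=z^k+\lambda kv,\qquad \delta_k=|r^k|^2-|v|^2=|e^k|^2+2\langle v,e^k\rangle .$$
Thus $\tilde z^{k+1}=\tilde z^k-\lambda e^k$ and $\delta_k\ge|e^k|^2$. The letter $C$ denotes constants that may depend on the game, $\rho$, $\alpha$, and $z^0$, but not on iteration indices.

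For $w=(x,y)\in\Omega$ and $W=(w_1,w_2)\in\Omega_1\times\Omega_2$, let
$$\Phi_w(W)=\sum_{j=1}^2\big[F_j(x_j,y)-F_j(x,y_j)\big].$$
Set $\Phi_w=+\infty$ elsewhere, so that $\Phi_w$ is CCP. A point $w^\circ$ belongs to $S$ if and only if $\Phi_w(w^\circ,w^\circ)\le0$ for all $w\in\Omega$.

The next lemma is a saddle version of [7, Lemma 4].

**Lemma 1.** *For all $w\in\Omega$ and $k\ge0$,*
$$\Phi_w(W^k)+\lambda k\langle v,e^k\rangle\le\langle e^k,\tilde z^k-w\rangle-|e^k|^2. \tag{5}$$

*Proof.* By (1) and (3),
$$\Phi_w(W^k)\le\sum_j\langle u_j^k,w_j^k-w\rangle=\langle v,w_1^k-w\rangle+\langle e^k,z^k-w-e^k\rangle .$$
The first term on the right is nonpositive by (4). Now substitute $z^k=\tilde z^k-\lambda kv$. □

For an integer $\tau\ge1$, write $\Delta_\tau e^k=e^{k+\tau}-e^k$, and likewise for other sequences.

**Lemma 2.** *The sequence $\delta_k$ is nonincreasing. For all $n\ge0$ and $\tau\ge1$,*
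$$\sum_{k\ge n}\Big(\sum_j\langle\Delta_\tau u_j^k,\Delta_\tau w_j^k\rangle+|\Delta_\tau e^k|^2\Big)\le\frac{\lambda}{2-\lambda}\,\tau^2\delta_n. \tag{6}$$

*Proof.* By (3), the nonnegative number $G_k=\sum_j\langle\Delta_\tau u_j^k,\Delta_\tau w_j^k\rangle$ equals $\langle\Delta_\tau e^k,\Delta_\tau z^k\rangle-|\Delta_\tau e^k|^2$. Hence
$$|\Delta_\tau z^{k+1}|^2=|\Delta_\tau z^k|^2-2\lambda G_k-\lambda(2-\lambda)|\Delta_\tau e^k|^2 .$$
The case $\tau=1$ shows that $|r^k|$ is nonincreasing. The vector $-\Delta_\tau z^k/(\lambda\tau)$ is the mean of $r^k,\dots,r^{k+\tau-1}$. Its norm is therefore at most $|r^k|$, and by (4) it is at least $|v|$. Summing the displayed identity over $k\ge n$ gives (6). □

## III. CONVERGENCE OF THE AVERAGES

Boundedness of $S$ provides a coercivity property, which will replace the missing multipliers.

**Lemma 3.** *Under Assumption 1, there are a finite set $Q\subset\Omega$ and constants $c,M>0$ such that, for all $W$,*
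$$\max\Big\{|w_2-w_1|,\ \max_{w\in Q}\Phi_w(W)\Big\}\ge c|W|-M. \tag{7}$$

*Proof.* Fix $w^*\in S$ and put $W^*=(w^*,w^*)$. Choose a sphere $\Sigma$ about $W^*$ that contains no point $(w^\circ,w^\circ)$ with $w^\circ\in S$. The compact sets
$$\{W\in\Sigma:\ \Phi_w(W)\le1/n,\ |w_2-w_1|\le1/n\},\qquad w\in\Omega,\ n\ge1,$$
have empty intersection, so finitely many of them do. Hence there are a finite $Q$ and an $n$ for which the left side of (7) exceeds $1/n$ on $\Sigma$. That function is convex, nonnegative, and zero at $W^*$. It therefore grows at least linearly outside $\Sigma$. □

**Theorem 1.** *Let Assumption 1 hold, and let $\rho>0$, $\alpha\in(0,1)$, and $z^0$ be arbitrary. The averages $\bar w_j^n=\frac1n\sum_{k<n}w_j^k$ satisfy $\operatorname{dist}(\bar w_j^n,S)\to0$ for $j=1,2$. Moreover, $|\tilde z^n|=o(\sqrt n)$.*

*Proof.* By (4), (5), and $\lambda<2$,
$$2\lambda\Phi_w(W^k)\le|\tilde z^k-w|^2-|\tilde z^{k+1}-w|^2 .$$
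Let $\bar W^n=(\bar w_1^n,\bar w_2^n)$ and $\bar e^n=\bar w_2^n-\bar w_1^n=(z^0-\tilde z^n)/(\lambda n)$. Summing and using convexity, we obtain
$$\Phi_w(\bar W^n)+\tfrac{\lambda n}{2}|\bar e^n|^2\le\langle\bar e^n,z^0-w\rangle. \tag{8}$$
In particular, $\Phi_w(\bar W^n)\le|z^0-w|^2/(2\lambda n)$. Lemma 3 then gives $|\bar W^n|\le C(1+|\bar e^n|)$.

For any fixed $w$, the function $\Phi_w$ has an affine minorant. So (8) gives $n|\bar e^n|^2\le C(1+|\bar e^n|)$. Thus $\bar e^n\to0$ and $\bar W^n$ is bounded. By lower semicontinuity, each cluster point has the form $(w^\circ,w^\circ)$ with $w^\circ\in S$.

Along a subsequence converging to $(w^\circ,w^\circ)$, apply (8) with $w=w^\circ$. Since $\liminf\Phi_{w^\circ}(\bar W^n)\ge0$, we get $n|\bar e^n|^2\to0$ along it. Every subsequence has a subsequence of this kind. Therefore $|\tilde z^n|=o(\sqrt n)$. □

## IV. CONVERGENCE ABOVE THE THRESHOLD

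### A. Interaction and Curvature

Let $|\cdot|_X$ and $|\cdot|_Y$ be seminorms on the variables of the two teams. They may ignore any variable that does not interact with the opposing team.

**Assumption 2** (Lipschitz coupling)**.** *For $j=1,2$ and all $(x,y),(x',y')\in\Omega_j$,*
$$|F_j(x,y)-F_j(x',y)-F_j(x,y')+F_j(x',y')|\le|x-x'|_X\,|y-y'|_Y .$$

This places no restriction on terms that involve only one team. Such terms may be nonsmooth and may encode arbitrary closed convex constraints.

For $2\le p<\infty$ let $m_p(t)=\min\{t^2,t^p\}$, and let $m_\infty=0$. For finite $p$,
$$m_p(t)\le t^2,\qquad m_p(s+t)\le2^p\big(m_p(s)+m_p(t)\big). \tag{9}$$

**Assumption 3** (Curvature of orders $p,q\in[2,\infty]$)**.** *There is $\mu>0$ with the following property. For $j=1,2$, take any two points of the graph of $T_{F_j}$, with difference $(\Delta w_j,\Delta u_j)$. Then*
$$\sum_j\langle\Delta u_j,\Delta w_j\rangle+|\Delta w_2-\Delta w_1|^2\ge\mu\sum_j\big[m_p(|\Delta x_j|_X)+m_q(|\Delta y_j|_Y)\big].$$

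By (9), it is enough that one of the two operators satisfy
$$\langle\Delta u,\Delta w\rangle\ge\mu\big[m_p(|\Delta x|_X)+m_q(|\Delta y|_Y)\big].$$
Order 2 corresponds to strong convexity, order $p$ to a term such as $|x|^p$, and order $\infty$ to no requirement. Both assumptions survive translation and multiplication by $\rho$, with different constants. We consider the range
$$\frac1p+\frac1q>\frac12\qquad\text{or}\qquad\min\{p,q\}=2. \tag{10}$$

Assumption 3 and Lemma 2 give, for $j=1,2$ and every lag $\tau$,
$$\sum_{k\ge n}\big[m_p(|\Delta_\tau x_j^k|_X)+m_q(|\Delta_\tau y_j^k|_Y)\big]\le C\tau^2\delta_n. \tag{11}$$

### B. The Area Swept by the Iterates

Fix $w^*\in S$ and write $\Phi_*=\Phi_{w^*}$. Define
$$R_j(x,y)=F_j(x,y)-F_j(x,y^*)-F_j(x^*,y)+F_j(x^*,y^*),$$
$$I(k,l)=\sum_j\big[R_j(x_j^l,y_j^k)-R_j(x_j^k,y_j^l)\big].$$
Direct substitution shows that
$$\sum_j\big[F_j(x_j^l,y_j^k)-F_j(x_j^k,y_j^l)\big]=\Phi_*(W^l)-\Phi_*(W^k)+I(k,l). \tag{12}$$
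For the payoff $xy$, the sum of the terms $I(k,k+1)$ around a closed polygon is, up to sign, twice the enclosed area. The next lemma bounds such sums. Put $\nu_n=\sqrt{n\delta_n}$.

**Lemma 4.** *Let Assumptions 1–3 and (10) hold. There is $\theta\in[\frac12,1)$ with the following property. If $n$ is a power of two, $D\ge1$, and $|W^k|\le D$ for $n\le k\le3n$, then some $l\in\{n,\dots,2n-1\}$ satisfies*
$$\sum_{k=l}^{l+n-1}I(k,k+1)\le C\big(D^2+D^{2-2\theta}\nu_n^{2\theta}\big).$$

*Proof.* Each $R_j$ satisfies the bound in Assumption 2 and vanishes when $x=x^*$ or $y=y^*$. In particular, $|R_j|\le CD^2$ at the points considered. We omit the index $j$ in identities that hold for each $j$.

Suppose first that $p=2$; the case $q=2$ is symmetric. We have
$$\begin{aligned}R(x',y)-R(x,y')={}&[R(x',y)-R(x,y)]+[R(x',y')-R(x,y')]\\&-[R(x',y')-R(x,y)].\end{aligned}$$
The first two brackets are at most $CD|x'-x|_X$ in absolute value. The third telescopes along consecutive iterates. By (11) with $\tau=1$ and the Cauchy–Schwarz inequality, the sum is at most $C(D\nu_n+D^2)$. This is the claim with $\theta=\frac12$.

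Now let $p,q>2$. Both are then finite, and $\theta:=1/p+1/q$ lies in $(\frac12,1)$. Put
$$\partial_\tau(k)=I(k,k+\tau)+I(k+\tau,k+2\tau)-I(k,k+2\tau).$$
Write $w,w',w''$ for the iterates at these three times. The contribution of each $j$ to $\partial_\tau(k)$ is
$$\begin{aligned}&[R(x',y)-R(x'',y)-R(x',y')+R(x'',y')]\\&\quad+[R(x',y')-R(x,y')-R(x',y'')+R(x,y'')].\end{aligned}$$
By Assumption 2, its absolute value is at most
$$|x''-x'|_X|y'-y|_Y+|x'-x|_X|y''-y'|_Y .$$

For $t\le CD$ we have $t^p\le CD^{p-2}m_p(t)$, and similarly for $q$. Hölder's inequality with exponents $p$, $q$, and $1/(1-\theta)$, together with (11), therefore yields
$$\sum_{k=n}^{3n-2\tau}|\partial_\tau(k)|\le Cn^{1-\theta}D^{2-2\theta}(\tau^2\delta_n)^\theta. \tag{13}$$

Repeated bisection of the interval $[l,l+n]$ gives
$$\sum_{k=l}^{l+n-1}I(k,k+1)=I(l,l+n)+\sum_{\tau=1,2,4,\dots,n/2}\ \sum_{i=0}^{n/(2\tau)-1}\partial_\tau(l+2\tau i).$$
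Average this identity over the $n$ values of $l$. A given term $\partial_\tau(k)$ occurs only if $l\equiv k\pmod{2\tau}$, so its weight is at most $1/(2\tau)$. By (13), the average is at most
$$CD^2+Cn^{1-\theta}D^{2-2\theta}\delta_n^\theta\sum_{\tau=1,2,4,\dots,n/2}\tau^{2\theta-1}.$$
Since $\theta>\frac12$, the last sum is at most $Cn^{2\theta-1}$. Some $l$ does at least as well as the average, which proves the claim. □

### C. Convergence of the Iterates

**Theorem 2.** *Let Assumptions 1–3 hold, with $p,q$ satisfying (10). For every $\rho>0$, $\alpha\in(0,1)$, and $z^0$, the iteration (2) satisfies*
$$\operatorname{dist}(w_2^k,S)\to0,\qquad |w_2^k-\hat w_1^k-v|=O(k^{-1/2}).$$
*In particular, $w_2^k$ converges to the equilibrium if it is unique.*

*Proof.* By (5) and (7),
$$|W^k|\le C\big(1+|e^k|(1+|\tilde z^k|)\big). \tag{14}$$
Let $n$ be a power of four, and put $\varepsilon_n=n^{-1/2}\max_{n\le k\le3n}(1+|\tilde z^k|)$. Theorem 1 gives $\varepsilon_n\to0$. For $n\le k\le3n$ we have $|e^k|\le\nu_n/\sqrt n$, and hence
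$$|e^k|(1+|\tilde z^k|)\le\varepsilon_n\nu_n,\qquad |W^k|\le D:=C(1+\varepsilon_n\nu_n),$$
where we take $C\ge1$.

Consider the Lagrangian
$$\Lambda_k=\Phi_*(W^k)-\langle z^k,e^k\rangle=\Phi_*(W^k)+\lambda k\langle v,e^k\rangle-\langle\tilde z^k,e^k\rangle .$$
Inequality (5) gives $\Lambda_k\le C$. An affine minorant of $\Phi_*$, together with (4), gives $\Lambda_k\ge-CD$ for $n\le k\le3n$.

Choose $l$ as in Lemma 4. Below, $\Delta=\Delta_1$, and sums run over $l\le k<l+n$. By (1), (3), and (12),
$$\begin{aligned}&\Phi_*(W^{k+1})-\Phi_*(W^k)+I(k,k+1)\ \ge\ \sum_j\langle u_j^k,\Delta w_j^k\rangle\\&\qquad=\langle v,\Delta w_1^k\rangle+\langle e^k,\Delta w_1^k\rangle-\langle w_2^k,\Delta e^k\rangle+\langle z^k,\Delta e^k\rangle .\end{aligned}\tag{15}$$

Lemma 2 gives $\sum|\Delta e^k|^2\le C\delta_n$, and thus $\sum|\Delta e^k|\le C\nu_n$. The first term on the right of (15) telescopes, and the second can be summed by parts. The first three terms therefore have total at least $-CD(1+\nu_n)$.

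For the fourth term, summation by parts gives
$$\sum\langle z^k,\Delta e^k\rangle=\langle z^{l+n},e^{l+n}\rangle-\langle z^l,e^l\rangle+\lambda\sum\langle r^k,e^{k+1}\rangle .$$
Moreover,
$$2\langle r^k,e^{k+1}\rangle=\delta_{k+1}+|e^k|^2-|\Delta e^k|^2\ge\delta_{3n}-|\Delta e^k|^2 .$$
Summing (15), we conclude that
$$\tfrac\lambda2\,n\delta_{3n}\le\Lambda_{l+n}-\Lambda_l+\sum I(k,k+1)+CD(1+\nu_n).$$

Since $\theta<1$, Lemma 4 and Young's inequality now give
$$\nu_{4n}^2\le C\big(D^2+D\nu_n+D^{2-2\theta}\nu_n^{2\theta}\big)\le\tfrac14\nu_n^2+C(1+\varepsilon_n^2\nu_n^2).$$
For large $n$, the right side is at most $\frac12\nu_n^2+C$. So $\nu_n$ is bounded along the powers of four. Monotonicity of $\delta_k$ then gives $|e^k|^2\le\delta_k=O(1/k)$.

It follows from Theorem 1 that $|e^k|(1+|\tilde z^k|)\to0$. By (14), $W^k$ is bounded. By (5), $\limsup\Phi_w(W^k)\le0$ for every $w\in\Omega$. Every cluster point of $W^k$ is thus of the form $(w^\circ,w^\circ)$ with $w^\circ\in S$. □

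**Remark 1.** If one team is absent, the zero seminorms satisfy Assumptions 2 and 3 for all $p$ and $q$. The threshold therefore comes entirely from the interaction between the teams.

### D. Games on Networks

In the model of [6], node $i$ owns variables $(x_i,y_i)$ and holds copies of some of its neighbors' variables. Its local payoff $K_i$ is a closed saddle function of all of these, and its domain expresses the local coupling constraints.

Let $F_1=\sum_iK_i$, as a function of the variables and their copies. Let $F_2$ be the zero function on the subspace where every copy equals its original. Then (2) is Algorithm 1 of [6], and $w_2^k$ is its output. If the constraints are consistent, $S$ is the equilibrium set of the network game. Otherwise, the copies are allowed to differ from their originals by the offsets of least Euclidean norm that restore feasibility.

Designate some scalar components of the decision variables, together with their copies, as *interacting*.

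**Corollary 1.** *Let Assumption 1 hold, and let $p,q$ satisfy (10). Suppose that, for some $L,\mu>0$ and every node $i$:*

*(i) the mixed difference of $K_i$ in Assumption 2 is at most $L|\Delta\mathbf x^{\rm int}||\Delta\mathbf y^{\rm int}|$, where these vectors collect the interacting arguments of $K_i$;*

*(ii) on the graph of $T_{K_i}$,*
$$\langle\Delta u,\Delta w\rangle\ge\mu\big[m_p(|\Delta x_i^{\rm int}|)+m_q(|\Delta y_i^{\rm int}|)\big],$$
*where only the node's own interacting components appear on the right.*

*Then the conclusions of Theorem 2 hold for Algorithm 1 of [6]. If all local domains are compact, Assumption 1 holds automatically.*

*Proof.* Let $|\cdot|_X$ and $|\cdot|_Y$ be $\sqrt L$ times the Euclidean norms of the interacting components, copies included. Assumption 2 follows from (i) and the Cauchy–Schwarz inequality.

The vector $\Delta w_2$ is in consensus. Its copies therefore differ from the corresponding originals in $\Delta w_1$ by at most $|\Delta w_2-\Delta w_1|$. Consequently, for $j=1,2$, the seminorm of the x-part of $\Delta w_j$ is at most
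$$C\Big(\sum_i|\Delta x_i^{\rm int}|+|\Delta w_2-\Delta w_1|\Big),$$
where the $\Delta x_i^{\rm int}$ are taken from $\Delta w_1$. The same holds for $y$. Assumption 3 now follows from (ii) and (9).

If the local domains are compact, then $\Omega_2-\Omega_1$ is closed, so $\Omega$ is nonempty and compact. A saddle point exists by the minimax theorem [17]. □

Global coupling constraints are covered by assigning them to a coordinator node with zero payoff and no variables of its own. Conditions (i) and (ii) hold trivially at such a node.

## V. DIVERGENCE BELOW THE THRESHOLD

Throughout this section, $p,q\in(2,\infty]$ satisfy $1/p+1/q<1/2$. Let $\varphi(x)=|x|^p/p$ and $\psi(y)=|y|^q/q$. An infinite order stands for the zero function.

### A. A Family of Games

The x-team controls $(x,\chi)\in\mathcal B:=[-1,1]\times[0,1]$ and $s=(s_0,s_1,s_2)\in\mathbb R^3$. The y-team controls $y\in[-1,1]$ and $t=(t_0,t_1)\in\mathbb R^2$.

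An *x-piece* is a pair $(U,c)$, where $U:\mathcal B\to\mathbb R^3$ is affine and $c\in\mathbb R$. A *y-piece* is a pair $(V,c)$, where $V:[-1,1]\to\mathbb R^2$ is affine. The *size* of a piece is the maximum of $|(U,c)|$ or $|(V,c)|$. The *null pieces* have size zero. A list of pieces defines the sets
$$\Gamma_x=\{(x,\chi,U(x,\chi),\chi+c)\},\qquad\Gamma_y=\{(y,V(y),c)\},$$
where the pieces range over the list and the variables over their boxes.

A list is *admissible* if:

- it contains the null pieces;
- every other piece has size at most one, and its component $U_0$ or $V_0$ is a positive constant;
- when the list is infinite, the sizes tend to zero.

The sets $\Gamma_x$ and $\Gamma_y$ are then compact. Define the CCP functions
$$f(x,\chi,s)=\min\{c':(x,\chi,s,c')\in\operatorname{conv}\Gamma_x\},\qquad g(y,t)=\min\{c':(y,t,c')\in\operatorname{conv}\Gamma_y\}.$$
Let
$$F_1=xy+\varphi(x)-\psi(y)+f(x,\chi,s)-g(y,t), \tag{16}$$
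and let $F_2$ be the zero function on the subspace $s=0$, $t=0$.

Only the null pieces are compatible with $s_0=0$ and $t_0=0$. For every admissible list, therefore,
$$F_1+F_2=xy+\varphi(x)-\psi(y)+\chi\qquad\text{on }\mathcal B\times[-1,1].$$
The unique saddle point is $x=\chi=y=0$.

Take $\rho=1$ and $\alpha=\frac12$, and write $z=(x,\chi,\xi;y,\eta)$. Then $w_2^k=(x^k,\chi^k,0;y^k,0)$. Iteration (2) is the method of partial inverses, and $z^{k+1}$ is the unique solution of
$$\begin{aligned}\big(x^k-x^{k+1}-y^{k+1}-\varphi'(x^{k+1}),\ \chi^k-\chi^{k+1},\ -\xi^{k+1}\big)&\in\partial f(x^{k+1},\chi^{k+1},\xi^{k+1}-\xi^k),\\ \big(y^k-y^{k+1}+x^{k+1}-\psi'(y^{k+1}),\ -\eta^{k+1}\big)&\in\partial g(y^{k+1},\eta^{k+1}-\eta^k).\end{aligned}\tag{17}$$

Call the function $c+\langle\xi,U(\cdot)\rangle$ the *price* of an x-piece at $\xi$. Define the price of a y-piece at $\eta$ in the same way. We use three facts.

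**(P1)** The vector $(\pi,-\xi)$ is a subgradient of $f$ at every convex combination of points $(x,\chi,U(x,\chi))$ that minimize
$$\chi+c+\langle\xi,U(x,\chi)\rangle-\langle\pi,(x,\chi)\rangle$$
over $\mathcal B$ and over all pieces. The analogous statement holds for $g$. In particular, suppose a step is computed from one x-piece and one y-piece alone. If their prices at $\xi^{k+1}$ and $\eta^{k+1}$ are pointwise the lowest, it is also the step for the whole list.

**(P2)** Any fixed number of iterates depends continuously on $\Gamma_x$ and $\Gamma_y$ in the Hausdorff metric. Indeed, the resolvent of $F_1$ is the unique saddle point of a continuous function on $\operatorname{conv}\Gamma_x\times\operatorname{conv}\Gamma_y$. Limits of such saddle points are saddle points of the limiting problem.

**(P3)** For a finite admissible list, let $\gamma\in(0,1]$ be a lower bound for $U_0$ and $V_0$ over the non-null pieces. By (P1), the state with $\xi_0=\eta_0=1/\gamma$ and all other components zero is a fixed point. Every trajectory therefore converges to some fixed point $z^*$. At any fixed point, $x=\chi=y=0$, and (17) gives, for all pieces,
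$$\chi'+c+\langle\xi^*,U(x',\chi')\rangle\ge0,\qquad c+\langle\eta^*,V(y')\rangle\ge0, \tag{18}$$
whenever $(x',\chi')\in\mathcal B$ and $y'\in[-1,1]$.

### B. One Excursion

The next lemma shows that arbitrarily small new pieces can move the iteration far from the equilibrium. A *clock* piece first makes the old pieces too expensive to use. An *oscillator* piece then rotates $(\xi_1,\eta_1)$ while $\xi_2$ slowly rises. When $\xi_1+\xi_2$ first crosses a prescribed level, $\chi$ jumps.

**Lemma 5.** *Let $z^*$ be a fixed point for a finite admissible list, and let $0<\varepsilon\le\frac13$. One can add two pieces for each team, each of size at most $3\varepsilon$, so that the list stays admissible and the new iteration started at $z^*$ reaches a state with $\chi\ge0.97$.*

*Proof.* **Step 1: the new pieces.** With $\gamma$ as in (P3), set
$$\kappa=\varepsilon\gamma^2/400,\qquad A=40/\kappa^2,\qquad\xi^c=\xi_1^*-A,\qquad\eta^c=\eta_1^*.$$
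Choose $R\ge\max\{1,\xi_0^*,\eta_0^*\}$ such that
$$\gamma R\ge2A+25+|\xi_1^*|+|\xi_2^*|+|\eta_1^*|. \tag{19}$$
Put $\sigma=\varepsilon/R$. The clock pieces are $U=(\sigma,0,0)$ and $V=(\sigma,0)$, both with $c=-2\varepsilon$.

Because $1/p+1/q<1/2$, there is $\beta\in(0,1)$ with
$$p\beta>2,\qquad q(1-\beta)>2. \tag{20}$$
Let $a=d^{1-\beta}$ and $b=d^\beta$. The parameter $d>0$ will be taken small. All asymptotic notation in this proof refers to $d\to0$ and is uniform over the iterations considered.

The skew-symmetric matrix
$$B=\begin{bmatrix}0&-1&-a&0\\1&0&0&-b\\a&0&0&0\\0&b&0&0\end{bmatrix}$$
has characteristic polynomial $\zeta^4+(1+a^2+b^2)\zeta^2+a^2b^2$. It thus has an eigenvalue $\mathrm i\omega$ with $\omega\sim d$. A corresponding eigenvector is
$$\mathbf e=\Big(\frac{\mathrm i\omega}{a},\ -a+\frac{\omega^2}{a},\ 1,\ \frac{\mathrm ib}{\omega}\Big(a-\frac{\omega^2}{a}\Big)\Big)=\big(O(b),\,O(a),\,1,\,\mathrm i(1+o(1))\big).$$

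Put $\vartheta=\arctan\omega$. Choose an integer $N\sim\kappa/(80\omega^2)$ such that $N\vartheta$ is within $\vartheta$ of a multiple of $2\pi$. Define
$$A_k=A(1+\omega^2)^{-k/2},\qquad E_k=\xi^c+\xi_2^*+80\omega k+A_k,$$
$$h=\frac1{E_N-200},\qquad m=\lfloor\kappa/\omega\rfloor,\qquad\sigma_0=\frac{80\omega}{\gamma}.$$
Then $h\sim\omega/\kappa$ and $mh\to1$. For small $d$, we have $0.99A\le A_k\le A$ whenever $k\le N$.

The oscillator pieces have $c=-\varepsilon$ and
$$U=(\sigma_0,\ ax-ab\eta^c-h\chi,\ 80\omega-h\chi),\qquad V=(\sigma_0,\ by+ab\xi^c).$$
For small $d$, all four new pieces meet the requirements on size and admissibility.

**Step 2: the oscillator pieces alone.** Let $z''$ be obtained from $z^*$ by setting $\xi_0=\eta_0=R+0.01$. Start at $z''$ and use only the oscillator pieces. Write
$$Z^k=(x^k,y^k,\xi_1^k,\eta_1^k),\qquad Z^c=(b\eta^c,-a\xi^c,\xi^c,\eta^c),\qquad H_k=h\sum_{i=1}^k\chi^i .$$
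Then (17) becomes
$$\begin{aligned}Z^{k+1}-Z^k&=B(Z^{k+1}-Z^c)-(n_x^{k+1},\,n_y^{k+1},\,h\chi^{k+1},\,0),\\ \chi^{k+1}&=\Pi_{[0,1]}\big(\chi^k-1+h(\xi_1^{k+1}+\xi_2^{k+1})\big),\\ \xi_2^k&=\xi_2^*+80\omega k-H_k,\qquad\xi_0^k=\eta_0^k=R+0.01+\sigma_0k .\end{aligned}\tag{21}$$
Here $\Pi_{[0,1]}$ is the projection onto $[0,1]$. The numbers $n_x^k$ and $n_y^k$ are subgradients at $x^k$ and $y^k$ of the restrictions of $\varphi$ and $\psi$ to $[-1,1]$.

The sequence
$$\bar Z^k=Z^c+A\operatorname{Re}\big[(1-\mathrm i\omega)^{-k}\mathbf e\big]$$
solves the first equation of (21) with its last term removed. It satisfies $|Z^0-\bar Z^0|=o(1)$, $\bar x^k=O(b)$, and $\bar y^k=O(a)$. By (20),
$$\sum_{k\le N}\big[\varphi(\bar x^k)+\psi(\bar y^k)\big]=O\big(d^{-2}(d^{p\beta}+d^{q(1-\beta)})\big)=o(1). \tag{22}$$
This is where the hypothesis on $p$ and $q$ is used.

Subtract the two recursions and take the inner product with $Z^{k+1}-\bar Z^{k+1}$. The matrix $B$ contributes zero. Convexity gives $-n_x^{k+1}(x^{k+1}-\bar x^{k+1})\le\varphi(\bar x^{k+1})$, and similarly for $y$. Therefore
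$$\begin{aligned}|Z^{k+1}-\bar Z^{k+1}|^2\le{}&|Z^k-\bar Z^k|^2+2\varphi(\bar x^{k+1})+2\psi(\bar y^{k+1})\\&+2h\chi^{k+1}|Z^{k+1}-\bar Z^{k+1}| .\end{aligned}$$
By (22), the maximum $M_k$ of these distances up to time $k\le N$ satisfies $M_k^2\le o(1)+2H_kM_k$. Hence
$$|Z^k-\bar Z^k|\le2H_k+o(1). \tag{23}$$

Put $P_k=\xi_1^k+\xi_2^k$ and $\bar P_k=E_k-A_k(1-\cos k\vartheta)$. Since $\bar\xi_1^k=\xi^c+A_k\cos k\vartheta$, (21) and (23) give
$$|P_k-\bar P_k|\le3H_k+o(1). \tag{24}$$

**Step 3: the jump of $\chi$.** The increments of $E_k$ lie between $80\omega-A\omega^2/2$ and $80\omega$. For small $d$, we obtain three bounds.

- If $k\le N-3/\omega$, then $\bar P_k\le E_k\le E_N-230$.
- If $N-3/\omega\le k\le N-5m$, then $1-\cos k\vartheta\ge12\kappa^2$. Hence $\bar P_k\le E_N-470$.
- If $N-m\le k\le N$, then $\bar P_k\ge E_N-80\kappa-A\kappa^2/2-o(1)\ge E_N-30$.

We claim that $\chi^k=0$ for $k\le N-5m$. If this holds before time $k$, then $H_k\le h$. By (24) and the first two bounds, $P_k<E_N-200=1/h$. The second equation of (21) then gives $\chi^k=0$, proving the claim by induction.

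It follows that $H_N\le5mh\le6$. For $N-m\le k\le N$, the third bound and (24) give $P_k\ge1/h+150$. Thus
$$\chi^k\ge\min\{1,\ \chi^{k-1}+150h\}.$$
Since $mh\to1$, we conclude that $\chi^N=1$.

**Step 4: the other pieces stay inactive.** For $k\le N$, (21) and (23) give
$$|\xi_1^k|\le|\xi_1^*|+2A+14,\qquad|\eta_1^k|\le|\eta_1^*|+2A+14,$$
$$\xi_2^*-6\le\xi_2^k\le\xi_2^*+\gamma\sigma_0k .$$
Consequently, the price of each oscillator piece is everywhere at most
$$-\varepsilon+2\sigma_0^2k+o(1).$$
This is negative for small $d$, because $2\sigma_0^2N\to0.4\varepsilon$.

The null pieces have price zero. Every other old x-piece has price at least $-1+\gamma\xi_0^k-|\xi_1^k|-|\xi_2^k|$, which is nonnegative by (19). The same argument applies to the old y-pieces. The clock pieces have price $-\varepsilon+0.01\sigma+\sigma\sigma_0k$, which exceeds the oscillator price for small $d$.

By (P1), the trajectory (21) is therefore the trajectory of the whole new list up to time $N$.

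**Step 5: reaching $z''$.** As $d\to0$, the oscillator pieces converge to the pieces $(0,-\varepsilon)$. For this limiting list, start at $z^*$. Increasing $\xi_0$ and $\eta_0$ preserves (18) for the old pieces. By (P1), all components therefore remain constant except
$$\xi_0^{k+1}=\min\{\xi_0^k+\sigma,R\},\qquad\eta_0^{k+1}=\min\{\eta_0^k+\sigma,R\}.$$
Both reach $R$ in finitely many steps.

By (P2), for small $d$ the actual trajectory from $z^*$ comes within $0.03$ of $z''$. By nonexpansiveness and Steps 2–4, it has $\chi\ge0.97$ after $N$ more steps. □

### C. The Counterexample

**Theorem 3.** *Let $1/p+1/q<1/2$ and $\rho>0$. There is a game on a three-node network with the following properties.*

*(i) All local domains are compact, the constraints are consistent, and the origin is the unique equilibrium.*

*(ii) Conditions (i) and (ii) of Corollary 1 hold with orders $p$ and $q$.*

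*(iii) For Algorithm 1 of [6] with $\alpha=\frac12$ and $z^0=0$, one component of the output exceeds $0.9$ infinitely often.*

*Proof.* Dividing the payoffs by $\rho$ reduces the claim to $\rho=1$. We first construct an admissible list for which (17), started at zero, has $\chi^k>0.9$ infinitely often.

Let $\mathcal L_0$ consist of the null pieces. Suppose that $\mathcal L_j$ is finite and admissible, and that its trajectory has $\chi^k>0.9$ at $j$ distinct times. By (P3), at some later time $k_j$ the trajectory is within $0.01$ of a fixed point $z^*$.

By (P2), there is $\varepsilon_j\le\frac13$ such that adding any admissible pieces of size at most $3\varepsilon_j$ has two effects: the $j$ strict inequalities are preserved, and $z^{k_j}$ stays within $0.02$ of $z^*$. For $j\ge1$, we also require $\varepsilon_j\le\varepsilon_{j-1}/2$.

Obtain $\mathcal L_{j+1}$ by applying Lemma 5 with $\varepsilon_j$. By nonexpansiveness, its trajectory has $\chi\ge0.95$ at some time after $k_j$. This completes the induction.

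The union of the lists is admissible. It differs from $\mathcal L_j$ only by pieces of size at most $3\varepsilon_j$. Its trajectory therefore has $\chi^k>0.9$ at least $j$ times, for every $j$.

Let $F_1$ be the resulting function (16), and form the following network.

- Node 3 owns $(s,t)$ and has zero payoff on $[-1,1]^5$.
- Node 1 owns $(x,\chi,y)$ and has payoff $F_1(x,\chi,s;y,t)$.
- Node 2 owns $(\tilde x,\tilde\chi,\tilde y)$ and has payoff $F_1(\tilde x,\tilde\chi,-s;\tilde y,-t)$.

The two nonzero payoffs force $s_0=t_0=0$, and hence $s=0$ and $t=0$. The global game is a sum of two independent copies of $F_1+F_2$, which proves (i). Property (ii) holds with $x,\tilde x,y,\tilde y$ as the interacting components.

Starting from zero, the algorithm preserves a symmetry. The own variables of nodes 1 and 2 agree, their copies of $(s,t)$ are opposite, and the state of node 3 is zero. Thus the averaging step always returns $(s,t)=0$, and node 1 performs exactly the iteration (17). This proves (iii). □

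**Remark 2.** The case $p=q=\infty$ is included. There each nonzero payoff is a bilinear term plus one convex function for each team. The games in Theorem 3 satisfy the hypotheses of Theorem 1 of [6]. That theorem remains valid when multipliers exist. On the games constructed here, the averages still converge to the equilibrium, by Theorem 1 above.

## VI. CONCLUSIONS AND FUTURE WORKS

For convex-concave games with a nonempty bounded equilibrium set, the averaged Douglas–Rachford iterates approach that set without any constraint qualification. With Lipschitz coupling between the teams, so do the iterates themselves when the curvature orders satisfy $1/p+1/q>1/2$ or $\min\{p,q\}=2$. When $1/p+1/q<1/2$, the unrelaxed iteration can fail even on a compact game with a unique equilibrium.

Our results do not decide the case $1/p+1/q=1/2$ with $p,q>2$, where the dyadic sum in Lemma 4 acquires a logarithmic factor. The counterexample is proved only for $\alpha=\frac12$. The randomized algorithm and the coordinator-free algorithm for global constraints in [6] are not treated here.
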